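# Accuracy versus Conditioning of Lyapunov Certificates in Krylov Approximation of Self-Adjoint Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable rational approximation of a PDE transfer function can be obtained by projecting onto a Krylov subspace in the inner product of a Lyapunov certificate. Certificates are far from unique, and the approximation depends on which one is used. We ask how small the $H_\infty$ error at order $r$ can be made by a certificate of condition number at most $\kappa$. We answer this question for the zero shift and for self-adjoint parabolic systems with power-law eigenvalue gaps, polynomially decaying input coefficients and positive power-law residues. Up to a factor polynomial in $r$, and uniformly in $\kappa$, the smallest error is
$$\exp\Big(-\min\big\{\pi\sqrt{\beta r},\ (3\pi^2\beta^2\log\kappa)^{1/3}\big\}\Big),$$
where $\beta$ measures the decay of the residues. Thus no fixed certificate converges faster than algebraically, whereas certificates adapted to $r$ converge root-exponentially. The lower bound rests on an inequality between $\kappa$ and the poles of the reduced-order system, which requires neither self-adjointness nor parabolicity. For real residues of arbitrary sign that decay at most polynomially, we prove an upper bound of the same form with an unspecified constant in the exponent.

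## I. Introduction

Robust control of a Partial Differential Equation (PDE) usually begins by replacing its transfer function with a rational one. The difference is then treated as an uncertainty, so its $H_\infty$ norm limits the stability margins that can be certified.

Talitckii and Peet [1] recently proposed a construction of such approximations that needs no spatial discretization. The PDE is written as a Partial Integral Equation (PIE) [2],
$$\partial_t(\mathcal T\mathbf x)(t)=\mathcal A\mathbf x(t)+\mathcal Bu(t),\qquad y(t)=\mathcal C\mathbf x(t).\tag{1}$$
One then finds a *certificate*, that is, a bounded, coercive, self-adjoint operator $\mathcal P$ such that
$$\mathcal T^*\mathcal P\mathcal A+\mathcal A^*\mathcal P\mathcal T\le-2\omega\,\mathcal T^*\mathcal P\mathcal T\quad\text{for some }\omega>0.\tag{2}$$
Projecting the state onto an $r$-dimensional Krylov subspace, orthogonally with respect to $\mathcal P$, gives a stable system of order $r$.

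The Krylov subspace does not depend on $\mathcal P$, but the reduced-order system does. The error bound of [1] grows like the square root of the condition number $\kappa(\mathcal P)=\|\mathcal P\|\|\mathcal P^{-1}\|$, which suggests choosing a well-conditioned certificate. This raises a question that appears not to have been studied. *How accurate is the best certificate, and how ill-conditioned must it be?*

Let us first review what is known about the role of the inner product. Lyapunov inner products are an established way to preserve stability under projection [3], [4]. When accuracy is optimized in this setting, the weight is typically held fixed and the subspace is varied [3], [5]. For a fixed inner product and a single shift, Grimm and Göckler [6] obtain algebraic rates for the approximation of semigroups. Matalon and Spillane [7] show that a suitable weight gives GMRES any nonincreasing convergence curve. However, their weight need not satisfy a Lyapunov inequality, and their residual is measured in the weighted norm. In our problem, the weight is constrained by (2), and the error is measured in a fixed norm over all frequencies.

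A second line of work concerns unconstrained rational approximation. Functions with an algebraic singularity can be approximated at root-exponential rates [8], and the sharp exponents are known for powers and for classes of Markov functions [9]–[11]. Multipoint Padé approximants, whose denominators are orthogonal with respect to varying weights [12], are a standard tool for such problems. These results do not impose the moment conditions of a Krylov method, and they do not limit the conditioning of a weight.

We answer the question for the zero shift and for self-adjoint systems with eigenvalues $-\lambda_k$, power-law gaps and polynomially decaying input coefficients (Assumption 1). Suppose that the transfer function is $\sum_k\nu_k/(1+s/\lambda_k)$, where $\nu_k$ is positive and comparable to $k^{-1}\lambda_k^{-\beta}$ (Assumption 2). Let $E(r,\kappa)$ be the smallest $H_\infty$ error attainable at order $r$ with $\kappa(\mathcal P)\le\kappa$. We prove that
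$$\log\frac1{E(r,\kappa)}=\Psi(r,\kappa)+O(\log r),\qquad \Psi(r,\kappa):=\min\big\{\pi\sqrt{\beta r},\ (3\pi^2\beta^2\log\kappa)^{1/3}\big\},\tag{3}$$
uniformly for $r\ge2$ and $\kappa\ge1$. The same law holds for boundary inputs under the corresponding assumption on the residues.

For these systems, then, the choice of certificate alone separates algebraic from root-exponential convergence. Up to a polynomial factor, the best certificate does as well as every stable model of order $r/2$. The price is a condition number exponential in $r^{3/2}$. The main new tool is Thm. 3, which shows that the Lyapunov inequality forces a reduced-order system with fast poles to come from an ill-conditioned certificate. It holds for general PIEs and for certificates that need not commute with the dynamics.

The paper proceeds as follows. Sec. II formulates the problem, and Sec. III restricts the poles of the reduced-order system. Secs. IV and V prove the two halves of (3). Sec. VI treats residues of arbitrary sign, and Sec. VII applies the results to two examples from [1].

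### Notation

Inner products are linear in the second argument, and $\|\mathbf v\|_{\mathcal P}^2=\langle\mathbf v,\mathcal P\mathbf v\rangle$. We write $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. Throughout, $r\ge2$. The letter $C$ denotes positive constants that depend only on the system and may change from line to line. The same holds for the constants implied by $\lesssim$ and $\asymp$. We also use the function
$$g(t)=2\log\coth(|t|/2).$$
It satisfies $\int_{\mathbb R}g=\pi^2$, and $g(t)\le Ce^{-|t|}$ for $|t|\ge\log2$.

## II. Krylov Approximation with a Lyapunov Certificate

In this section, we recall the reduced-order system of [1] and express its error through a single polynomial. We then introduce the class of systems for which (3) is proved.

### A. The Reduced-Order System

Consider (1) on a Hilbert space $\mathbf Z$, with scalar input and output. Here $\mathcal T,\mathcal A,\mathcal C$ are bounded, $\mathcal B\in\mathbf Z$, $\mathcal T$ is injective and $\mathcal A$ has a bounded inverse. A feedthrough term would cancel in the error and is omitted. As in the examples of [1], the shift is $\sigma=0$.

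Let $\mathcal S=-\mathcal T\mathcal A^{-1}$, and define $\mathbf c\in\mathbf Z$ by $\langle\mathbf c,\cdot\rangle=-\mathcal C\mathcal A^{-1}$. For a PDE with generator $A$, we have $\mathcal S=-A^{-1}$. Inequality (2) is equivalent to
$$\mathcal P\mathcal S+\mathcal S^*\mathcal P\ge2\omega\,\mathcal S^*\mathcal P\mathcal S.\tag{4}$$

Suppose that $\mathcal K_r=\operatorname{span}\{\mathcal B,\dots,\mathcal S^{r-1}\mathcal B\}$ has dimension $r$. Let $\Pi$ be the $\mathcal P$-orthogonal projection onto $\mathcal K_r$, and let $S_r=\Pi\mathcal S|_{\mathcal K_r}$. In the variable $\zeta=-1/s$, the transfer function and its approximation from [1] are $\hat G(s)=\zeta F(\zeta)$ and $\hat G_r(s)=\zeta F_r(\zeta)$, where
$$F(\zeta)=\langle\mathbf c,(\zeta-\mathcal S)^{-1}\mathcal B\rangle,\qquad F_r(\zeta)=\langle\mathbf c,(\zeta-S_r)^{-1}\mathcal B\rangle.$$
Let $\chi(\zeta)=\prod_{j=1}^r(\zeta-\xi_j)$ be the characteristic polynomial of $S_r$, with $|\xi_1|\le\dots\le|\xi_r|$. By (4), $\operatorname{Re}\xi_j>0$. The poles of the reduced-order system are the numbers $-1/\xi_j$.

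**Lemma 1.** *The polynomial $\chi$ is the unique monic polynomial of degree $r$ such that $\mathcal P\chi(\mathcal S)\mathcal B\perp\mathcal K_r$. Outside the spectra of $\mathcal S$ and $S_r$,*
$$F(\zeta)-F_r(\zeta)=\chi(\zeta)^{-1}\langle\mathbf c,(\zeta-\mathcal S)^{-1}\chi(\mathcal S)\mathcal B\rangle.\tag{5}$$

*Proof.* The argument is standard. By induction, $p(S_r)\mathcal B=p(\mathcal S)\mathcal B$ if $\deg p<r$, and $p(S_r)\mathcal B=\Pi p(\mathcal S)\mathcal B$ if $\deg p=r$. Since $\mathcal B$ is cyclic for $S_r$, the first claim follows. Next, $q(x)=(1-\chi(x)/\chi(\zeta))/(\zeta-x)$ is a polynomial of degree less than $r$, and $q(S_r)=(\zeta-S_r)^{-1}$. Hence $F_r(\zeta)=\langle\mathbf c,q(\mathcal S)\mathcal B\rangle$, which gives (5). ∎

### B. Self-Adjoint Parabolic Systems

**Assumption 1.** We have $\mathcal S=\mathcal S^*\ge0$ and $\mathcal B=\sum_{k\ge1}b_k\phi_k$, where $b_k>0$ and the $\phi_k$ are orthonormal eigenvectors of $\mathcal S$ with eigenvalues $x_k=1/\lambda_k$. For some $n\ge1$ and $a\ge\alpha>1/2$,
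$$0<\lambda_{k+1}-\lambda_k\asymp k^{n-1},\qquad k^{-a}\lesssim b_k\lesssim k^{-\alpha}.$$

Only the modes excited by the input are listed, and $b_k>0$ is a normalization of $\phi_k$. Under Assumption 1, $\lambda_k\asymp k^n$, $\dim\mathcal K_r=r$, the identity is a certificate, and
$$F(\zeta)=\sum_k\frac{\nu_k}{\zeta-x_k},\qquad \nu_k=b_k\langle\mathbf c,\phi_k\rangle.$$

For a boundary input, the function approximated in [1] is $s\hat G(s)$. To cover both cases, we fix $\ell\in\{0,1\}$ and define
$$e_r(\mathcal P)=\|s^\ell(\hat G-\hat G_r)\|_{H_\infty}=\sup_{\zeta\in\mathrm i\mathbb R\setminus\{0\}}|\zeta^{1-\ell}(F-F_r)(\zeta)|,\qquad E(r,\kappa)=\inf_{\kappa(\mathcal P)\le\kappa}e_r(\mathcal P).$$
The infimum is over all certificates, with any decay rate $\omega>0$.

**Assumption 2.** All $\nu_k$ are positive, and $\mu_k:=\lambda_k^\ell\nu_k\asymp k^{-1-n\beta}$ for some $\beta>0$.

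Under this assumption $\zeta^{1-\ell}F$ is bounded in the left half-plane, since
$$|\zeta^{1-\ell}\nu_k/(\zeta-x_k)|\le\mu_k\qquad\text{for }\operatorname{Re}\zeta\le0.\tag{6}$$

The next lemma shows that the eigenvalues are dense enough to control polynomials near the origin. For $X>0$, let $J(X)=\{k: X/(64r^2)\le x_k\le X\}$.

**Lemma 2.** *Suppose Assumption 1 holds. There is a constant $N_0$ with $r^{-N_0}<x_r$ such that the following hold whenever $0<X\le r^{-N_0}$.*

*(a) If $\deg p\le2r$, then $\max_{|\zeta|\le X/r^2}|p(\zeta)|\le C\max_{k\in J(X)}|p(x_k)|$.*

*(b) Let $(a_k)$ be real, summable and supported where $x_k\le X/r^2$. Then there is a real sequence $(a_k')$ supported in $J(X)$ such that $\sum|a_k'|\le C\sum|a_k|$ and $\sum a_k'p(x_k)=\sum a_kp(x_k)$ whenever $\deg p\le2r$.*

*Proof.* Let $h=X/(64r^2)$. We have $x_k-x_{k+1}\le Cx_{k+1}^{1+1/n}$. Hence, for large $N_0$, every gap that meets $(0,X]$ has length at most $h$. Every point of $[0,X]$ is therefore within $2h$ of some $x_k$ with $k\in J(X)$.

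Let $\|p\|$ denote the maximum of $|p|$ on $[0,X]$. Markov's inequality gives $\|p'\|\le8r^2\|p\|/X$, so $\|p\|\le\max_{J(X)}|p(x_k)|+\|p\|/4$. Applying Markov's inequality to each derivative in the Taylor series at $0$ gives $|p(\zeta)|\le e^8\|p\|$ for $|\zeta|\le X/r^2$. This proves (a).

By (a), the map $(p(x_k))_{k\in J(X)}\mapsto\sum a_kp(x_k)$ is well defined on real polynomials and has norm at most $C\sum|a_k|$ in the maximum norm. The Hahn–Banach theorem gives (b). ∎

Take $X=r^{-N_0}$ in (a). For any fixed weights $w_k>0$ that decay at most polynomially, we obtain a constant $N_1$ such that
$$\max_{|\zeta|\le r^{-N_1}}|p(\zeta)|^2\le r^{N_1}\sum_kw_k|p(x_k)|^2\qquad(\deg p\le2r).\tag{7}$$

## III. Restrictions on the Poles of the Reduced-Order System

In this section, we derive two restrictions on the fast poles, that is, on the small $\xi_j$. The first comes from the Lyapunov inequality and the second from moment matching.

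### A. Fast Poles Require an Ill-Conditioned Certificate

Define
$$\Omega_r=\max_{0\ne\mathbf v\in\mathcal K_r}\|\mathbf v\|/\|\mathcal S\mathbf v\|,$$
which does not depend on $\mathcal P$. The following result uses neither Assumption 1 nor Assumption 2.

**Theorem 3.** *For every PIE as in Subsec. II-A and every certificate $\mathcal P$,*
$$\sum_{j=2}^r\log^+\frac1{4r\,\Omega_r|\xi_j|}\le\frac12\log\kappa(\mathcal P).$$

*Proof.* We construct a chain of vectors that shrinks quickly in the $\mathcal P$-norm and slowly in the original norm.

For $1\le j\le r$, let $\mathbf v_j=\prod_{i>j}(\mathcal S-\xi_i)\mathcal B$. These vectors form a basis of $\mathcal K_r$. As in Lem. 1, $(S_r-\xi_1)\mathbf v_1=0$ and
$$\mathbf v_{j-1}=(\mathcal S-\xi_j)\mathbf v_j=(S_r-\xi_j)\mathbf v_j\qquad(j\ge2).$$
Fix $j\ge2$, and orthonormalize $\mathbf v_1,\dots,\mathbf v_j$ with respect to $\mathcal P$. On their span, $S_r$ has an upper triangular matrix $T$ with diagonal $\xi_1,\dots,\xi_j$. By (4), $T+T^\dagger\ge0$. Its $2\times2$ principal minors give $|T_{il}|^2\le4|\xi_i||\xi_l|$ for $i<l$. Thus the Frobenius norm of $T$ is at most $\sqrt2\,j|\xi_j|$, and
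$$\|\mathbf v_{j-1}\|_{\mathcal P}\le(\sqrt2\,j+1)|\xi_j|\,\|\mathbf v_j\|_{\mathcal P}\le2r|\xi_j|\,\|\mathbf v_j\|_{\mathcal P}.$$

Let $m$ be the largest index with $4r\Omega_r|\xi_m|<1$. We may assume that it exists and that $m\ge2$. For $2\le j\le m$,
$$\|\mathbf v_{j-1}\|\ge(\Omega_r^{-1}-|\xi_j|)\|\mathbf v_j\|\ge\|\mathbf v_j\|/(2\Omega_r).$$
Multiplying these estimates, we obtain
$$(2\Omega_r)^{1-m}\le\frac{\|\mathbf v_1\|}{\|\mathbf v_m\|}\le\sqrt{\kappa(\mathcal P)}\,\frac{\|\mathbf v_1\|_{\mathcal P}}{\|\mathbf v_m\|_{\mathcal P}}\le\sqrt{\kappa(\mathcal P)}\prod_{j=2}^m2r|\xi_j|.$$
Taking logarithms completes the proof. ∎

Under Assumption 1, $\Omega_r$ grows at most polynomially. Indeed, let $\mathbf v=p(\mathcal S)\mathcal B\in\mathcal K_r$. Split the sum $\|\mathbf v\|^2=\sum b_k^2|p(x_k)|^2$ at $x_k=r^{-N_1}$, and apply (7) with $w_k=b_k^2x_k^2$. This gives $\|\mathbf v\|^2\le(r^{2N_1}+\|\mathcal B\|^2r^{N_1})\|\mathcal S\mathbf v\|^2$, so
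$$\Omega_r\le r^C.\tag{8}$$

### B. Only Half of the Poles Can Be Fast

For points $\xi_j$ in the open right half-plane, let
$$\Theta(\zeta)=\prod_j\frac{\zeta-\xi_j}{\zeta+\bar\xi_j}.$$
This function has modulus one on the imaginary axis.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. There is a constant $N_2$ such that, if $e_r(\mathcal P)\le1$, then $|\xi_j|<r^{-N_2}$ for at most $r/2+1$ indices $j$.*

*Proof.* Write $\chi=\chi_f\chi_s$ and $\Theta=\Theta_f\Theta_s$, where the subscript $f$ collects the zeros with $|\xi_j|<r^{-N_2}$. Let $\rho=r^{1-N_2}$, with $N_2$ large.

Suppose that $\deg\chi_s<r/2-1$. Then $p(\zeta)=\zeta^2\chi_s(\zeta)\overline{\chi_s(\bar\zeta)}$ has degree less than $r$, and all poles of $pF_r$ lie in $|\zeta|<\rho$. Hence
$$\sum_k\nu_kx_k^2|\chi_s(x_k)|^2=\langle\mathbf c,p(S_r)\mathcal B\rangle=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}p(\zeta)F_r(\zeta)\,d\zeta.\tag{9}$$

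By (6) and the maximum principle, $|\zeta^{1-\ell}F_r|\le C$ for $\operatorname{Re}\zeta\le0$, and $|\zeta^{1-\ell}F_r\Theta|\le C$ for $\operatorname{Re}\zeta\ge0$. On the circle $|\zeta|=\rho$ we have
$$|\Theta_f(\zeta)|\ge\Big(\frac{r-1}{r+1}\Big)^r\ge\frac19,\qquad\Big|\frac{\chi_s(\zeta)}{\Theta_s(\zeta)}\Big|=|\chi_s(-\bar\zeta)|.$$
Therefore $|\zeta F_r\chi_s|\le C\max_{|\zeta|=\rho}|\chi_s|$ on the whole circle, and the right side of (9) is at most $C\rho^2\max_{|\zeta|=\rho}|\chi_s|^2$.

By (7) with $w_k=\nu_kx_k^2$, this is at most $C\rho^2r^{N_1}$ times the left side of (9). Since the left side is positive, we have a contradiction for large $N_2$. ∎

## IV. A Lower Bound for All Certificates

In this section, we prove the lower bound on $E(r,\kappa)$ in two steps. We first show that an accurate approximation needs many poles at every logarithmic scale. We then compare this requirement with the restrictions of Sec. III.

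The first step adapts two classical ideas to a discrete spectrum. One is testing a Markov function against a squared Blaschke product (cf. [10]), and the other is Newman's integration on a logarithmic scale [8].

**Lemma 5.** *Suppose Assumptions 1 and 2 hold, and let $N$ be any sufficiently large constant. Let $f$ be a rational function, bounded at infinity, whose poles, with multiplicity, are among $\xi_1,\dots,\xi_d$, where $d\le r$ and $\operatorname{Re}\xi_j>0$. Define*
$$\epsilon=\sup_{\mathrm i\mathbb R\setminus\{0\}}|\zeta^{1-\ell}F-f|,\qquad\tau_j=\log\frac{r^{-N}}{|\xi_j|},\qquad\Phi(\tau)=\sum_{j=1}^dg(\tau-\tau_j).$$
*Then $\epsilon>0$. If $U$ is the largest integer with $\beta U\le\log(1/\epsilon)-(1+\beta)N\log r$, then*
$$\int_i^{i+1}\Phi(\tau)\,d\tau\ge(1-1/r)\,\beta\,(U-i)\qquad\text{for all integers }0\le i<U.\tag{10}$$

*Proof.* For $t>0$, let $h(\zeta)=\Theta(\zeta)\overline{\Theta(\bar\zeta)}/(\zeta+t)^2$. The function $fh$ has no poles in the closed right half-plane and is $O(|\zeta|^{-2})$. Its integral over the imaginary axis therefore vanishes. By (6), we may integrate $\zeta^{1-\ell}Fh$ term by term. Cauchy's formula then gives
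$$\sum_k\frac{\mu_kx_k|\Theta(x_k)|^2}{(x_k+t)^2}\le\frac\epsilon{2\pi}\int_{\mathbb R}\frac{dy}{y^2+t^2}=\frac\epsilon{2t}.$$
Thus $\epsilon>0$, and
$$\sum_{t/e\le x_k\le t}\mu_k|\Theta(x_k)|^2\le C\epsilon.\tag{11}$$

Now take $t=r^{-N}e^{-i}$, and parametrize $[t/e,t]$ by $x=r^{-N}e^{-\tau}$ with $\tau\in[i,i+1]$. On this interval, $\mu_k\asymp t^{\beta+1/n}$, and consecutive eigenvalues are at most $Ct^{1/n}$ apart in the variable $\tau$.

Let $\Lambda$ be the set of $\tau\in[i,i+1]$ for which $|\Theta(x)|^2>r^N\epsilon t^{-\beta}$. By (11), it contains at most $Cr^{-N}t^{-1/n}$ eigenvalues. Since $|\Theta(x)|^2$ is rational in $x$ of degree at most $2r$, the set $\Lambda$ is a union of at most $2r+1$ intervals. Its length is therefore at most
$$Cr^{-N}+Cr\,t^{1/n}\le1/r$$
when $N$ is large. Outside $\Lambda$, we have $-\log|\Theta(x)|^2\ge\beta(U-i)$.

Finally, for $x>0$,
$$\Big|\frac{x+\bar\xi_j}{x-\xi_j}\Big|\le\frac{x+|\xi_j|}{\big|x-|\xi_j|\big|}=\coth\frac{|\tau-\tau_j|}2.$$
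Hence $\Phi(\tau)\ge-\log|\Theta(x)|^2\ge0$, and (10) follows. ∎

**Theorem 6.** *Suppose Assumptions 1 and 2 hold. Then $E(r,\kappa)\ge r^{-C}e^{-\Psi(r,\kappa)}$ for all $r\ge2$ and $\kappa\ge1$.*

*Proof.* We sum (10) first with constant weights and then with linear weights.

Let $\kappa(\mathcal P)\le\kappa$, and apply Lem. 5 to $f=\zeta^{1-\ell}F_r$, so that $\epsilon=e_r(\mathcal P)$. By (8), we may choose $N\ge N_2+1$ such that $r^{N-1}\ge4r\Omega_r$. It suffices to show that $\beta U\le\Psi(r,\kappa)+C$. We may assume $U\ge1$, and hence $\epsilon\le1$.

By Lem. 4, at most $r/2+1$ indices satisfy $\tau_j>-\log r$. Each of them contributes at most $\pi^2$ to $\int_0^\infty\Phi$, and each other index contributes at most $C/r$. Summing (10) over $i$ gives
$$(1-1/r)\,\beta U^2/2\le\pi^2r/2+C.$$
Thus $\beta U\le\pi\sqrt{\beta r}+C$.

Next, since $\tau\le(\tau_j+\log r)_++(\tau-\tau_j-\log r)_+$, we have
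$$\int_0^U\tau\,g(\tau-\tau_j)\,d\tau\le\pi^2(\tau_j+\log r)_++\frac Cr\le\pi^2\log^+\frac1{4r\Omega_r|\xi_j|}+\frac Cr.$$
We use this bound for $j\ge2$ and the trivial bound $\pi^2U$ for $j=1$. Multiply (10) by $i$ and sum over $i$. By Thm. 3,
$$(1-1/r)\,\beta\,\frac{U^3-U}6\le\int_0^U\tau\,\Phi(\tau)\,d\tau\le\frac{\pi^2}2\log\kappa+\pi^2U+C.$$
Since $U^2\le Cr$, this yields $\beta U^3\le3\pi^2\log\kappa+CU$. Hence $\beta U\le(3\pi^2\beta^2\log\kappa)^{1/3}+C$. ∎

## V. Certificates That Attain the Lower Bound

In this section, we construct certificates that match Thm. 6. The idea is to choose $\mathcal P$ so that $\chi$ is the denominator of a multipoint Padé approximant [12]. Subsec. V-A collects two estimates, and Subsec. V-B gives the construction.

### A. Orthogonal Polynomials and Interpolation Nodes

**Lemma 7.** *Let $w_k\ge0$ be summable, with infinitely many positive terms. Let $\psi$ be the monic orthogonal polynomial of degree $d$ for the weights $w_k$ at the points $x_k$. If $\zeta\in\mathrm i\mathbb R\setminus\{0\}$, $\deg q\le d$ and $q(\zeta)\ne0$, then*
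$$\sum_k\frac{w_k}{|\zeta-x_k|}\Big|\frac{\psi(x_k)}{\psi(\zeta)}\Big|^2\le2\sum_k\frac{w_k}{|\zeta-x_k|}\Big|\frac{q(x_k)}{q(\zeta)}\Big|^2.$$

*Proof.* This is Céa's argument. Normalize $q(\zeta)=1$, let $p=\psi/\psi(\zeta)$, and denote the two sums by $I_p$ and $I_q$. The polynomial $(p-q)/(\zeta-x)$ has degree less than $d$, so
$$\sum_k\frac{w_k|p(x_k)|^2}{\zeta-x_k}=\sum_k\frac{w_k\overline{p(x_k)}q(x_k)}{\zeta-x_k}.$$
The numbers $1/(\zeta-x_k)$ lie in one quadrant, so the left side has modulus at least $I_p/\sqrt2$. The right side has modulus at most $\sqrt{I_pI_q}$. ∎

We use tapered exponentially clustered nodes, as in [13]. For $1\le m\le r$ and $\beta>0$, define
$$U=\pi\sqrt{2m/\beta},\qquad t_j=U-\pi\sqrt{2j/\beta},\qquad y_j=rx_1e^{-t_j},\qquad Q(x)=\prod_{j=1}^m(x+y_j).\tag{12}$$
The first estimate below is a weak form of classical bounds on Newman products [9]. We include a proof for completeness.

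**Lemma 8.** *Let $w_k\ge0$ satisfy $\sum_{x_k\le x}w_k\le Cx^\beta$ for all $x>0$. Then*
$$\sum_kw_k\frac{Q(-x_k)^2}{Q(x_k)^2}\le r^Ce^{-\beta U},\qquad\log\frac{Q(\|\mathcal S\|)}{Q(0)}\le\frac{\beta U^3}{6\pi^2}+C.$$
*Moreover, $Q(x)\le e\,Q(0)$ for $0\le x\le x_1e^{-U}$.*

*Proof.* For $0<x\le x_1$, write $x=rx_1e^{-\tau}$, so that $\tau\ge\log r$ and
$$Q(-x)^2/Q(x)^2=\exp\Big(-\sum_jg(\tau-t_j)\Big).$$
Let $g_r=\min\{g,g(1/r)\}$. Its total variation is at most $C\log r$, and $\int g_r\ge\pi^2-C/r$. The distribution function of the points $t_j$ differs by at most $1$ from that of the density $\beta(U-t)/\pi^2$ on $[0,U]$. Integration by parts therefore gives
$$\sum_jg(\tau-t_j)\ge\frac\beta{\pi^2}\int_0^U(U-t)\,g_r(\tau-t)\,dt-C\log r.$$
Suppose $\tau\le U$. By symmetry, the same integral over $\mathbb R$ equals $(U-\tau)\int g_r$. The part $t>U$ is negative, and the part $t<0$ is at most $C(U+1)/r$. Since $U\le C\sqrt r$, we obtain
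$$Q(-x)^2/Q(x)^2\le r^Ce^{-\beta(U-\tau)}.$$
Each of the at most $U+1$ unit intervals in $\tau\in[\log r,U]$ thus contributes at most $r^Ce^{-\beta U}$ to the sum. So does the range $\tau>U$, where we use $|Q(-x)|\le Q(x)$. This proves the first estimate.

For the second, $\log(1+\|\mathcal S\|/y_j)\le t_j+C/r$ and $\sum_jt_j\le mU/3=\beta U^3/(6\pi^2)$. The last claim holds because $x/y_j\le1/r$ when $x\le x_1e^{-U}$. ∎

### B. Construction of the Certificate

We first note that, under Assumption 1 if $\ell=0$ and under both assumptions if $\ell=1$,
$$e_r(I)\le r^C.\tag{13}$$
Indeed, for $\mathcal P=I$ the operator $S_r$ is self-adjoint and $S_r\ge\|\mathcal S\|^{-1}\Omega_r^{-2}$. On the imaginary axis, $|\zeta^{1-\ell}F_r|\le\|\mathbf c\|\|\mathcal B\|\|S_r^{-1}\|^\ell$ and $\zeta^{1-\ell}F$ is bounded. Now (13) follows from (8).

**Theorem 9.** *Suppose Assumptions 1 and 2 hold. For all $r\ge2$ and $\kappa\ge1$, there is a certificate with*
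$$\kappa(\mathcal P)\le\kappa,\qquad e_r(\mathcal P)\le r^Ce^{-\Psi(r,\kappa)}.$$
*It certifies the exact decay rate $\omega=1/\|\mathcal S\|$, and $\mathcal P-I$ has finite rank.*

*Proof.* The proof has three parts. We select a polynomial $\chi$, realize it by a certificate, and then choose the number of nodes. Let $1\le m\le r/2$, and take $Q$ from (12).

*Part 1: the error.* Suppose that $\chi$ is orthogonal for the weights $w_k=\nu_kQ(0)^2/Q(x_k)^2$. Since $2m\le r$, the expression
$$\big(Q(x)^2-Q(\zeta)^2\chi(x)/\chi(\zeta)\big)/(\zeta-x)$$
is a polynomial in $x$ of degree less than $r$. By orthogonality, (5) becomes
$$F(\zeta)-F_r(\zeta)=\sum_k\frac{\nu_k}{\zeta-x_k}\,\frac{Q(\zeta)^2}{Q(x_k)^2}\,\frac{\chi(x_k)^2}{\chi(\zeta)^2}.\tag{14}$$
Apply Lem. 7 with $q(x)=Q(-x)$, and note that $|q|=|Q|$ on the imaginary axis. By (6) and Lem. 8,
$$e_r(\mathcal P)\le2\sum_k\mu_k\frac{Q(-x_k)^2}{Q(x_k)^2}\le r^Ce^{-\beta U}.\tag{15}$$

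*Part 2: the certificate.* The diagonal operator with entries $w_k/b_k^2$ would give this $\chi$, but it need not be bounded or coercive. We modify its tail without changing any moment of order at most $2r$.

Let $X=r^{-N_0}e^{-U}$. By Lem. 8, $w_k\ge X^C$ for $k\in J(X)$. Let $\rho=X^{N'}$, where $N'$ is a large constant, so that $\rho<X/(64r^2)$. Set $a_k=w_k-b_k^2$ if $x_k<\rho$, and $a_k=0$ otherwise. Then $\sum|a_k|$ is at most $C$ times a fixed positive power of $\rho$. For large $N'$, the sequence from Lem. 2(b) therefore satisfies $|a_k'|\le w_k/2$.

Define $\mathcal P\phi_k=d_k\phi_k$, where
$$d_k=(w_k+a_k')/b_k^2\quad\text{if }x_k\ge\rho,\qquad d_k=1\quad\text{otherwise},$$
and let $\mathcal P=I$ on the orthogonal complement of the $\phi_k$. Then $\sum d_kb_k^2p(x_k)=\sum w_kp(x_k)$ whenever $\deg p\le2r$. By Lem. 1, $\mathcal P$ produces the polynomial of Part 1. Since $\mathcal P$ is positive and commutes with $\mathcal S$, it satisfies (4) with $\omega=1/\|\mathcal S\|$.

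Finally, $\rho^CQ(0)^2/Q(x_1)^2\le d_k\le\rho^{-C}$. By Lem. 8,
$$\log\kappa(\mathcal P)\le\frac{\beta U^3}{3\pi^2}+C(U+\log r).\tag{16}$$

*Part 3: the choice of $m$.* Take the largest $m\ge1$ such that $\beta U\le\Psi(r,\kappa)-C_1\log r$. Since $\beta U=\pi\sqrt{2\beta m}$, we have $m\le r/2$. For a large constant $C_1$, (16) gives $\kappa(\mathcal P)\le\kappa$. Consecutive values of $U$ differ by at most $C$, so (15) gives the stated error. If no such $m$ exists, then $\Psi(r,\kappa)\le C\log r$, and $\mathcal P=I$ suffices by (13). ∎

Thms. 6 and 9 together prove (3). We record three consequences.

**Corollary 10.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\log\kappa(\mathcal P_r)=O(\log^3r)$, and in particular if the certificate is fixed, then $e_r(\mathcal P_r)\ge r^{-O(1)}$.*

*(b) The best error over all certificates is $e^{-\pi\sqrt{\beta r}}$, up to a factor polynomial in $r$. To attain this rate,*
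$$\log\kappa=\frac{\pi}{3\sqrt\beta}\,r^{3/2}$$
*is sufficient, and $1-o(1)$ times this value is necessary.*

*(c) Every proper stable rational function of order at most $r/2$ has $H_\infty$ distance at least $r^{-C}e^{-\pi\sqrt{\beta r}}$ from $s^\ell\hat G$.*

*Proof.* Parts (a) and (b) follow from (3). For (c), apply Lem. 5 with $d\le r/2$. If $U\ge1$, summing (10) gives $(1-1/r)\beta U^2/2\le\pi^2r/2$. Hence $\beta U\le\pi\sqrt{\beta r}+C$. ∎

## VI. Residues of Arbitrary Sign

When the sensor and the actuator are not collocated, the residues usually change sign and cannot serve as the weights of a certificate. In this section, we show that root-exponential convergence is still attainable. We enforce the interpolation conditions by exponentially small displacements of the slowest poles. These displacements are produced by a certificate that need not commute with $\mathcal S$.

**Theorem 11.** *Let $\ell=0$. Suppose that Assumption 1 holds and that the $\nu_k$ are real, with $|\nu_k|\gtrsim k^{-a'}$ for some $a'$. Then there is $c_0>0$ such that, for all $r\ge2$ and $\kappa\ge1$,*
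$$E(r,\kappa)\le r^C\exp\big(-c_0\min\{\sqrt r,(\log\kappa)^{1/3}\}\big).$$

*Proof.* Let $\gamma=(2\alpha-1)/n$, so that $\sum_{x_k\le x}b_k^2\le Cx^\gamma$. Take $U$ and $Q$ from (12) with $\gamma$ in place of $\beta$. Suppose that $r$ is large and $\log r\le m\le\delta r$, where $\delta$ is a small constant. The constants $C$ in Parts 1–4 do not depend on $\delta$. We will construct a certificate with
$$e_r(\mathcal P)\le r^Ce^{-\gamma U/2},\qquad\log\kappa(\mathcal P)\le Cm^{3/2}.\tag{17}$$
The theorem then follows by taking $m=\lfloor\delta\min\{r,(\log\kappa)^{2/3}\}\rfloor$. If this number is less than $\log r$, or if $r$ is bounded, we use (13) instead.

*Part 1: a reference polynomial.* Let
$$L(x)=\prod_{i\le m}(x-x_i),\qquad L_i(x)=L(x)/(x-x_i),\qquad w_k=b_k^2/Q(x_k)^2.$$
Let $\psi$ be the monic orthogonal polynomial of degree $r-m$ for the weights $w_kL(x_k)^2$. Define
$$\chi_0=L\psi,\qquad M^2=\sum_kw_k\chi_0(x_k)^2,\qquad D_i=|L_i(x_i)\psi(x_i)|/Q(x_i).$$
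We claim that, for $i\le m$ and $0\le x\le x_{m+1}$,
$$|L_i(x)/L_i(x_i)|\le e^{Cm},\qquad M\le e^{-r}D_i.\tag{18}$$

By the gap condition, $x_j/|x_i-x_j|=\lambda_i/|\lambda_j-\lambda_i|\le Ci/|j-i|$. Hence, for $p\ge i$,
$$\prod_{j\le p,\ j\ne i}\frac{x_j}{|x_i-x_j|}\le\frac{(Ci)^{i-1}}{(i-1)!}\,\frac{(Ci)^{p-i}}{(p-i)!}.\tag{19}$$
Taking $p=m$ proves the first claim. For $p=r-m$, the right side is at most $e^{Cm}(C\delta)^{r/2}$, which is at most $e^{-2r}$ for small $\delta$.

The polynomial $\psi$ has the least weighted norm among monic polynomials of its degree. Comparing it with $Q(x)\prod_{m<j\le r-m}(x-x_j)$ gives $M\le\|\mathcal B\|\prod_{j\le r-m}x_j$. By the Courant–Fischer theorem, the $j$th largest zero of $\psi$ is at most $x_{m+j}$. Hence $D_i\ge\prod_{j\le r,\,j\ne i}|x_i-x_j|/Q(x_i)$.

For $j>r-m$ we have $x_i-x_j\ge x_i/2$. At most $C\sqrt r\log r$ of the nodes $y_j$ exceed $x_m$, so $Q(x_i)\le(2x_i)^me^{C\sqrt r\log^2r}$. Combining these estimates with (19) gives
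$$M/D_i\le C\,4^me^{C\sqrt r\log^2r}e^{-2r}\le e^{-r}.$$

*Part 2: moving the slowest poles.* We seek real numbers $u_i$ such that $\chi=\chi_0+\sum_{i\le m}u_iL_i\psi$ satisfies
$$\sum_k\nu_k\chi(x_k)q(x_k)/Q(x_k)=0\qquad\text{whenever }\deg q<m.\tag{20}$$
For $q=L_i/L_i(x_i)$, this equation reads
$$\nu_iu_i\frac{L_i(x_i)\psi(x_i)}{Q(x_i)}=-\sum_{k>m}\nu_k\frac{\chi_0(x_k)}{Q(x_k)}\frac{L_i(x_k)}{L_i(x_i)}\Big(1+\sum_{j\le m}\frac{u_j}{x_k-x_j}\Big).$$
By the Cauchy–Schwarz inequality, $\sum_k|\nu_k\chi_0(x_k)/Q(x_k)|\le\|\mathbf c\|M$. The numbers $1/|\nu_i|$ and $1/|x_k-x_j|$ are polynomially bounded in $m$. By (18), the system has the form $u=u^0+Tu$, where
$$|u^0_i|+\sum_j|T_{ij}|\le e^{Cm}M/D_i\le e^{-r/2}.$$
It therefore has a solution, and
$$|u_i|D_i\le e^{Cm}M,\qquad|\chi/\chi_0-1|\le e^{-r/3}\quad\text{on }\mathrm i\mathbb R\cup[0,x_{m+1}].\tag{21}$$
Here $\chi/\chi_0$ means $1+\sum_ju_j/(x-x_j)$.

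*Part 3: the error.* Suppose that a certificate produces this $\chi$. Apply (20) to $q(x)=(Q(x)-Q(\zeta)L(x)/L(\zeta))/(\zeta-x)$. Then (5) becomes
$$F(\zeta)-F_r(\zeta)=\sum_{k>m}\frac{\nu_k}{\zeta-x_k}\,\frac{\chi(x_k)}{\chi(\zeta)}\,\frac{Q(\zeta)}{Q(x_k)}\,\frac{L(x_k)}{L(\zeta)}.$$
For imaginary $\zeta$ and $k>m$, we have $|L(x_k)|\le|L(\zeta)|$ and $|\zeta|\le|\zeta-x_k|$. By (21) and the Cauchy–Schwarz inequality,
$$|\zeta(F-F_r)|^2\le C|Q(\zeta)|^2\sum_{k>m}\frac{w_k|\zeta|}{|\zeta-x_k|}\Big|\frac{\chi_0(x_k)}{\chi_0(\zeta)}\Big|^2\le C\sum_kb_k^2\frac{Q(-x_k)^2}{Q(x_k)^2}.$$
The last step is Lem. 7 for $\psi$, with $q(x)=Q(-x)$. Lem. 8 now gives the first bound in (17).

*Part 4: the certificate.* Let $\eta=e^{-C_2m}$, where the constant $C_2$ is chosen below and $\delta\le1/(3C_2)$. Let $\mathcal W$ equal $\eta Q(\mathcal S)^{-1}$ on the span of $\phi_1,\dots,\phi_m$, and $Q(\mathcal S)^{-1}$ on its orthogonal complement. We look for a certificate $\mathcal P=\mathcal W(I+\mathcal E)\mathcal W$. Put $\mathbf v=\mathcal W\chi(\mathcal S)\mathcal B/M$. By Lem. 1, we need
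$$(I+\mathcal E)\mathbf v\perp\mathcal W\mathcal K_r.\tag{22}$$

We first find a vector $\mathbf z=\sum z_k\phi_k\perp\mathcal W\mathcal K_r$ close to $\mathbf v$. For $k>m$, set $z_k=b_k\chi_0(x_k)/(MQ(x_k))$, so that $\sum_{k>m}z_k^2=1$. The polynomials of degree less than $r$ are spanned by the multiples of $L$ among them, together with the $L_i\psi$. The conditions for multiples of $L$ hold by the definition of $\psi$. The condition for $L_i\psi$ determines $z_i$ through
$$\eta\,z_ib_i\frac{L_i(x_i)\psi(x_i)}{Q(x_i)}=-\frac1M\sum_{k>m}\frac{w_k\chi_0(x_k)^2}{x_k-x_i}.$$
By (18), $|z_i|\le e^{Cm-r}/\eta$ for $i\le m$. By (21), $|v_i|\le\eta e^{Cm}$ for $i\le m$, and $|v_k-z_k|\le e^{-r/3}|z_k|$ for $k>m$. Since $e^{-r/3}\le\eta$, we obtain
$$\|\mathbf v-\mathbf z\|\le\eta e^{Cm},\qquad\|\mathbf v\|\ge1/2.$$

Next, we move this discrepancy to finitely many modes. Let $X=r^{-N_0}e^{-U}$, $\rho=X/(64r^2)$ and $\mathbf Y=\operatorname{span}\{\phi_k:x_k\ge\rho\}$. Since $m\ge\log r$, we have $\rho\ge e^{-Cm}$. Every $k\in J(X)$ satisfies $k>m$, $Q(x_k)\le eQ(0)$ and $b_k\ge e^{-Cm}$.

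Apply Lem. 2(b) to $a_k=(z_k-v_k)b_k/Q(x_k)$, restricted to $x_k<\rho$. Define $\mathbf f\in\mathbf Y$ by $f_k=z_k-v_k+a_k'Q(x_k)/b_k$ for $x_k\ge\rho$. Then
$$\mathbf f-(\mathbf z-\mathbf v)\perp\mathcal W\mathcal K_r,\qquad\|\mathbf f\|\le\eta e^{Cm}.$$
Let $\mathbf v'$ be the orthogonal projection of $\mathbf v$ onto $\mathbf Y$. Lem. 2(a), applied to $\chi$, gives $\|\mathbf v-\mathbf v'\|\le e^{Cm}\|\mathbf v'\|$. Hence $\|\mathbf v'\|\ge e^{-Cm}$. All coordinates are real, so
$$\mathcal E=\frac{\mathbf f\,\mathbf v'^*+\mathbf v'\,\mathbf f^*}{\|\mathbf v'\|^2}-\langle\mathbf v',\mathbf f\rangle\frac{\mathbf v'\,\mathbf v'^*}{\|\mathbf v'\|^4}$$
is self-adjoint. It satisfies $\mathcal E\mathbf v=\mathbf f$, which gives (22), and $\|\mathcal E\|\le\eta e^{Cm}$.

It remains to verify (4). Choose $C_2$ so large that $\|\mathcal E\|\le\rho/(2\|\mathcal S\|)\le1/2$. The space $\mathbf Y$ reduces both $\mathcal S$ and $\mathcal E$, with $\mathcal S\ge\rho$ on $\mathbf Y$ and $\mathcal E=0$ on $\mathbf Y^\perp$. Therefore
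$$(I+\mathcal E)\mathcal S+\mathcal S(I+\mathcal E)\ge\mathcal S\ge\frac2{3\|\mathcal S\|}\,\mathcal S(I+\mathcal E)\mathcal S.$$
Since $\mathcal W$ commutes with $\mathcal S$, (4) holds with $\omega=1/(3\|\mathcal S\|)$. Finally, $\kappa(\mathcal P)\le3\eta^{-2}Q(\|\mathcal S\|)^2/Q(0)^2$, and Lem. 8 gives the second bound in (17). ∎

## VII. Examples

In this section, we apply the results analytically to the two parabolic examples of [1].

In both, $\mathbf Z=L_2[0,1]$ and $\mathcal S$ is an integral operator with a bounded kernel. Thus the $\phi_k$ are bounded. Moreover, $Q(\mathcal S)^{-2}=a_0I+a_1\mathcal S+\mathcal Sh(\mathcal S)\mathcal S$ for a bounded function $h$, and the last two terms have bounded kernels. Hence the certificates of Thms. 9 and 11 are Partial Integral operators in the sense of [1], although their kernels need not be polynomial.

### A. Diffusion with a Boundary Input

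Consider
$$\partial_t\mathbf w=\partial_\theta^2\mathbf w,\qquad\mathbf w(t,0)=0,\qquad\partial_\theta\mathbf w(t,1)=u(t),\qquad y(t)=\mathbf w(t,1).$$
The substitution $\mathbf v=\mathbf w-\theta u$ writes the transfer function as $\tanh(\sqrt s)/\sqrt s=1-s\hat G(s)$, where $\hat G$ has input profile $\mathcal B(\theta)=\theta$ and output $\mathbf v(t,1)$. Here
$$\lambda_k=(k-\tfrac12)^2\pi^2,\qquad b_k=\sqrt2/\lambda_k,\qquad\nu_k=b_k^2.$$
Assumptions 1 and 2 hold with $\ell=1$, $n=2$ and $\beta=1/2$. By (3),
$$\log\frac1{E(r,\kappa)}=\min\Big\{\pi\sqrt{r/2},\ \big(\tfrac34\pi^2\log\kappa\big)^{1/3}\Big\}+O(\log r).$$

For $\mathcal P=I$, formula (14) with $Q=1$ shows that $1-s\hat G_r$ is the diagonal Padé approximant. By Lambert's continued fraction, its error at $s=\infty$ is $1/((r+1)(2r+1))$. For $r=4$ this equals $1/45$, in agreement with the value $0.022$ reported in [1].

Since $\nu_k=b_k^2$, Part 2 of the proof of Thm. 9 is unnecessary here. For any $s_1,\dots,s_m>0$ with $m\le r/2$, the explicit certificate $\mathcal P=\prod_j(I+s_j\mathcal S)^{-2}$ satisfies
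$$e_r(\mathcal P)\le4\sum_k\frac1{\lambda_k}\prod_{j=1}^m\Big(\frac{\lambda_k-s_j}{\lambda_k+s_j}\Big)^2$$
by the first inequality in (15). With $m=\lfloor r/2\rfloor$ and $s_j=1/y_j$, the right side is at most $r^Ce^{-\pi\sqrt{r/2}}$.

### B. A PDE with Spatially Varying Coefficients

Consider
$$\partial_t\mathbf v=\partial_\theta(a\,\partial_\theta\mathbf v)+c\,\mathbf v+u,\qquad\mathbf v(t,0)=\partial_\theta\mathbf v(t,1)=0,\qquad y(t)=\mathbf v(t,1),$$
where $a(\theta)=\theta^3-\theta^2+2$ and $c(\theta)=-0.5\theta^3+1.3\theta^2-1.5\theta+3.03$. The generator is self-adjoint. It is negative because $\frac{\pi^2}4\min a>\max c$.

Standard Sturm–Liouville asymptotics give $\lambda_{k+1}-\lambda_k\asymp k$, $|\phi_k(1)|\asymp1$ and $|\phi_k'(0)|\asymp k$. Integrating the eigenvalue equation gives
$$\lambda_k\int_0^1\phi_k=a(0)\phi_k'(0)-\int_0^1c\,\phi_k.$$
After we discard the finitely many modes, if any, with $\int\phi_k=0$, we have $b_k\asymp k^{-1}$ and $|\nu_k|=b_k|\phi_k(1)|/\lambda_k\asymp k^{-3}$. The residues eventually alternate in sign, so Assumption 2 fails. Thm. 11 nevertheless gives certificates $\mathcal P_r$ with
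$$\|\hat G-\hat G_r\|_{H_\infty}\le r^Ce^{-c_0\sqrt r}.$$

## VIII. Conclusion

We studied how the Lyapunov certificate affects the zero-shift Krylov approximation of a PDE transfer function. For general PIEs, we bounded the fast poles of the reduced-order system in terms of the condition number of the certificate. For self-adjoint parabolic systems satisfying Assumptions 1 and 2, we determined the smallest attainable $H_\infty$ error at every order and every condition number, up to a factor polynomial in the order. For real residues of arbitrary sign that decay at most polynomially, we obtained an upper bound of the same form, but no matching lower bound.

The certificates we construct use spectral data or resolvents at additional frequencies. The results therefore describe what the projection can achieve, and they do not provide a cheaper algorithm. Under Assumptions 1 and 2, they also show that faster than algebraic convergence at the zero shift requires $\log\kappa(\mathcal P_r)/\log^3r\to\infty$.
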